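\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\al}{\widehat\alpha}
\newcommand{\Th}{\widehat\Theta}
\newcommand{\De}{\widehat\Delta}
\newcommand{\ah}{\hat a}
\newcommand{\bh}{\hat b}
\newcommand{\Xb}{\overline X}
\newcommand{\dd}{\mathrm d}

\begin{document}
\title{Sharp Conditions for Minimaxity of Ridge-type Linear Shrinkage Estimators of a Normal Mean Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ridge-type estimators of a $p\times n$ normal mean matrix due to Yuasa and Kubokawa are studied. Their weights minimize an unbiased risk estimator. For $\min(n-1,p)\ge2$, the single and double shrinkage estimators are shown to be minimax for every ridge constant if and only if $|n-p-1|\ge3$. The earlier sufficient conditions required $10$ or $14$ in place of $3$. With the average nonzero eigenvalue as the ridge function, they dominate the maximum likelihood estimator if and only if $\max(n-1,p)\ge3$. An estimator that determines the ridge constant from the data is also constructed. In high dimension it is exactly minimax, and it attains a fraction tending to one of the risk gain of the best weight and ridge constant, uniformly in the mean.
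\end{abstract}

\section{Introduction}

Shrinkage estimators in high dimension usually contain weights that are fitted to the data, most often by minimizing Stein's (1981) unbiased risk estimator (SURE). The minimized SURE is no longer unbiased, so a minimaxity result for fixed weights does not apply to the estimator actually used. Tibshirani and Rosset (2019) studied this effect and proved dominance for SURE-tuned scalar shrinkage. For a mean matrix, Yuasa and Kubokawa (2020) introduced ridge versions of the estimators of Efron and Morris (1972, 1976) and gave sufficient conditions for minimaxity with fitted weights. Later results concern other families. Yuasa and Kubokawa (2023) treated random combinations of the Efron--Morris and James--Stein estimators. Li, Matsuda and Komaki (2024) treated shrinkage by a fixed power of the singular values, and left open a minimax choice of the power from the data. For the ridge family, the conditions of 2020 are the best known to us.

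\medskip
Let $x_i\sim\mathcal N_p(\theta_i,\Sigma)$, $i=1,\dots,n$, be independent, with $n\ge2$ and $\Sigma$ known and positive definite. Put $X=(x_1,\dots,x_n)$, $\Theta=(\theta_1,\dots,\theta_n)$, $\Xb=n^{-1}X1_n1_n^\top$ and $W=(X-\Xb)(X-\Xb)^\top\Sigma^{-1}$. The loss is $L(\Theta,\Th)=(np)^{-1}\tr[(\Th-\Theta)^\top\Sigma^{-1}(\Th-\Theta)]$. We write
\[
q=\min(n-1,p),\qquad m=\max(n-1,p),\qquad A=m-q=|n-p-1|,\qquad N=mq.
\]
The ridge-type linear shrinkage estimators are
\begin{equation}\label{RLS}
\Th_{a,b}=X-\Big\{aV+\frac b{\tr W}I\Big\}(X-\Xb),\qquad V=(W+\al I)^{-1},\qquad \al=t+c\tr W,
\end{equation}
where $t,c\ge0$ are not both zero. Minimizing SURE first in $a$, with $b=0$, and then in $b$ gives
\begin{equation}\label{weights}
\ah=\frac{(n-p-1)\tr V+\al(\tr V)^2}{\tr(V^2W)}-(2c+1),\qquad \bh=N-2-\ah\tr(VW).
\end{equation}
The single and double shrinkage estimators are $\Th^S=\Th_{\ah,0}$ and $\Th^D=\Th_{\ah,\bh}$.

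Yuasa and Kubokawa (2020) considered the cases $c=0$ and $t=0$. Their Theorem 3.1 states that $\Th^S$ is minimax if $c=0$ and $A\ge10$, or if $t=0$ and
\begin{equation}\label{YK}
(N-12)c^2+(N+A-8q-14-4/q)c+A-14\ge0.
\end{equation}
Their Theorem 3.2 covers $\Th^D$ only for $t=0$, under a stronger condition.

\medskip
Our first contribution is to find the exact dimension thresholds. For $q\ge2$, the conditions for minimaxity compare as follows.
\begin{center}
\renewcommand\arraystretch{1.3}
\begin{tabular}{lll}
\hline
Ridge function & Earlier condition for $\Th^S$ & This paper, for $\Th^S$ and $\Th^D$\\
\hline
$\al=t$, all $t>0$ & $A\ge10$ & if and only if $A\ge3$\\
$\al=c\tr W$, all $c>0$ & $A\ge14$ & if and only if $A\ge3$\\
$\al=\tr W/q$ & $A\ge\frac{-q^3+21q^2+14q+16}{2q(q+1)}$ & if and only if $m\ge3$\\
$\al=c\tr W$, given $c$ & \eqref{YK} & if $m\ge4$ and $A+(N-4)c\ge3$\\
\hline
\end{tabular}
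\end{center}
As in the earlier work, we compute an unbiased risk estimator after substituting the weights. The main new step is a covariance inequality, Lemma \ref{lem:ineq}(3), which bounds all the terms arising from the derivative of $\ah$ at once.

\medskip
The second contribution concerns the choice of $\al$, which Yuasa and Kubokawa (2020) posed as an open problem. We average $\Th^S$ over $t$ with data-dependent weights. In high dimension the resulting estimator is minimax, and its improvement on $X$ is asymptotically at least that of the best pair of weight and ridge constant. No prior distribution or restriction on $\Theta$ is needed.

\medskip
Section \ref{sec:ure} derives the unbiased risk estimators. Section \ref{sec:min} gives the conditions for minimaxity and their converses. Section \ref{sec:ad} treats the choice of the ridge function. The theorems are proved in the Appendix.

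\section{Estimated Weights and Their Unbiased Risk Estimators}\label{sec:ure}

\subsection{A canonical form}

Define the risk gain $\Gamma(\Th)=np\{E[L(\Theta,X)]-E[L(\Theta,\Th)]\}$. Since $X$ is minimax with constant risk, $\Th$ is minimax exactly when $\Gamma(\Th)\ge0$ for all $\Theta$.

Let the columns of $O_1$ be an orthonormal basis of the orthogonal complement of $1_n$. Let $Y$ be $\Sigma^{-1/2}XO_1$, transposed if $p>n-1$. Then $Y=\xi+Z$ is a $q\times m$ matrix, $\xi$ is arbitrary, and $Z$ has independent standard normal entries. Because $(YY^\top+\al I)^{-1}Y=Y(Y^\top Y+\al I)^{-1}$, transposition changes neither the family \eqref{RLS} nor the weights that minimize SURE. From now on we therefore take $W=YY^\top$.

With the Frobenius norm and inner product, $\Th_{a,b}$ corresponds to $Y-\phi$ with $\phi=aVY+bY/\|Y\|^2$, and $\Gamma=N-E\|Z-\phi\|^2$. Stein's identity gives
\begin{equation}\label{stein}
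\Gamma=-E[\De],\qquad \De=\|\phi\|^2-2\dv\phi.
\end{equation}
It applies if $\|\phi\|^2$ and the first derivatives of $\phi$ are integrable, and $\phi$ is $C^1$ outside a closed set that almost every line parallel to a coordinate axis avoids.

Let $\ell_1\ge\dots\ge\ell_q$ be the eigenvalues of $W$. Put $u_i=\al/(\ell_i+\al)$, $M=\max_iu_i$ and
\begin{gather*}
S=\sum_iu_i,\qquad T=q-S,\qquad \nu=\frac1S\sum_iu_i^2,\qquad Q=\sum_iu_i(1-u_i)=S(1-\nu),\\
\rho=A+1+S-\nu,\qquad y=\rho-2(1+c)(1-\nu),\qquad D=Sy=S(A+S)-(1+2c)Q.
\end{gather*}
The differential of $h=VY$ is
\begin{equation}\label{dh}
\dd h=V\dd Y-V\{\dd Y\,Y^\top+Y\dd Y^\top+2c\langle Y,\dd Y\rangle I\}VY.
\end{equation}
Hence $\dv h=(m-T)\tr V-(1+2c)\tr(V^2W)=D/\al$, while $\|h\|^2=Q/\al$. For fixed $a$ and $b=0$, we get $\De=(a^2Q-2aD)/\al$. This is minimized at $\ah=D/Q$, with minimum $-G$, where
\[
G=\ah^2\tr(V^2W)=\frac{D^2}{\al Q}=Ky^2,\qquad K=\frac{S^2}{\al Q}.
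\]
In particular, for $N\ge3$,
\begin{equation}\label{oracle}
\sup_{a\in\mathbb R}\Gamma(\Th_{a,0})\le E[G].
\end{equation}

\subsection{Unbiased risk estimation after substituting the weights}

Let $E^*$ denote the average over $u_1,\dots,u_q$ with probabilities $u_i(1-u_i)/Q$, and let $\mu=E^*[u]$. Put $c_*=\al/\tr W\ge c$, $\kappa=cT$, $\kappa_*=c_*T$ and
\begin{align}
f(u)&=(A+2S)(1-\nu)+(A+S)(2u-1)=S\rho+(A+S)(2u-S-\nu),\label{f}\\
B(x)&=S^{-1}E^*[(u-x)f(u)].\nonumber
\end{align}

\begin{thm}\label{thm:ure}
Let $N\ge3$. Then \eqref{stein} holds for $\Th^S$ and $\Th^D$, with
\begin{align*}
\De_S&=K\{-y^2+4B(\kappa)\},\\
\De_D&=K\{-y^2+4B(\kappa_*)+4(c_*-c)(1-\nu)y\}-\bh^2/\tr W.
\end{align*}
\end{thm}

For $t=0$ we have $c_*=c$, and so
\begin{equation}\label{DS}
\De_D=\De_S-\bh^2/\tr W.
\end{equation}
In this case the second shrinkage never increases the risk, as in Efron and Morris (1976), and it needs no additional condition. For general $t$, one bound serves both estimators.

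\begin{prp}\label{prp:bound}
Both $\De_S$ and $\De_D$ are at most $K\{-y^2+4\rho(\nu-\kappa)\}$.
\end{prp}

{\it Proof}.\ \ Lemma \ref{lem:ineq} gives $B(\kappa)\le\rho(\nu-\kappa)$ and $B(\kappa_*)\le\rho(\nu-\kappa)-(c_*-c)\rho T$. It also gives $1-\nu\le T/q$. Since $y\le\rho$, it follows that $(1-\nu)y\le\rho T$. Insert these bounds in Theorem \ref{thm:ure}.\hfill$\Box$

\section{Conditions for Minimaxity and Their Sharpness}\label{sec:min}

The results are expressed through the effective dimension
\[
d=d(c)=\min\Big\{m,\ \frac{A+1+Nc}{1+c}\Big\}.
\]
It is nondecreasing in $c$, with $d(0)=A+1$ and $d(c)=m$ for $c\ge1/m$.

\begin{thm}\label{thm:min}
Let $\al=t+c\tr W$. Assume that $d\ge4$, that is,
\begin{equation}\label{cond}
\max(n-1,p)\ge4\quad\text{and}\quad |n-p-1|+\{(n-1)p-4\}c\ge3.
\end{equation}
Then $\Th^S$ and $\Th^D$ are minimax and dominate $X$. Moreover, for every $\Theta$,
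\[
\min\{\Gamma(\Th^S),\Gamma(\Th^D)\}>\Big(1-\frac4d\Big)\sup_{a\in\mathbb R}\Gamma(\Th_{a,0}).
\]
\end{thm}

Condition \eqref{YK} implies \eqref{cond}. Indeed, all coefficients in \eqref{YK} are negative when $m\le3$, and they are always smaller than those of
\[
(1+c)\{A+(N-4)c-3\}=(N-4)c^2+(N+A-7)c+A-3.
\]
For example, when $n-1=p=4$, the earlier conditions are $c\ge8.178$ for $\Th^S$ and $c\ge34.407$ for $\Th^D$, whereas \eqref{cond} is $c\ge1/4$.

The next theorem shows what happens below the threshold $A=3$.

\begin{thm}\label{thm:sharp}
Let $q\ge2$, and let $\Th$ be either $\Th^S$ or $\Th^D$.

{\rm(i)} If $\al=t$ and $A\le1$, the maximum risk of $\Th$ is infinite for every $t>0$.

{\rm(ii)} If $\al=t$ and $A=2$, then $\Th$ is minimax for all sufficiently small $t>0$. It is not minimax for $t>t_*$, where $t_*\approx0.024$ is the solution of $E[\chi_3^2/(\chi_3^2+t)^2]=3/4$.

{\rm(iii)} If $\al=c\tr W$ and $A\le2$, then $\Th$ fails to be minimax for all sufficiently small $c>0$. For $\Th^S$ this is so whenever $c\le1/\{20(q-1)^2\}$.
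\end{thm}

\begin{cor}
Let $q\ge2$. For each of $\Th^S$ and $\Th^D$, the following are equivalent: minimaxity for every ridge function $\al=t$; minimaxity for every ridge function $\al=c\tr W$; and $|n-p-1|\ge3$.
\end{cor}

When $A\le2$, condition \eqref{cond} asks for $c\ge(3-A)/(N-4)$, which is of order $q^{-2}$. By part (iii), this order cannot be lowered for $\Th^S$.

For the ridge function used in the simulations of Yuasa and Kubokawa (2020), every pair $(n,p)$ can be settled. Their conditions cover all values of $A$ only when $q\ge22$.

\begin{thm}\label{thm:avg}
Let $\al=\tr W/q$. Each of $\Th^S$ and $\Th^D$ dominates $X$ if and only if $\max(n-1,p)\ge3$. When $n-1=p=2$, neither is minimax.
\end{thm}

Truncating the shrunken singular values at zero does not increase the risk (Tsukuma, 2008, Corollary 3.1). Hence the sufficient conditions above also apply to the positive-part estimators.

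\section{A Relation with the Optimal Ridge Function}\label{sec:ad}

Fix $c=0$ or $c=1/m$, so that $d=A+1$ or $d=m$, respectively. A subscript $t$ indicates that a quantity is computed with $\al=t+c\tr W$. Since $G_t$ estimates the gain available at $t$, we favor values of $t$ for which it is large. For $k\ge1$, define
\[
\Th^{AD}=\frac{\int_0^\infty\Th^S_t\,w_t\,\dd t}{\int_0^\infty w_t\,\dd t},\qquad w_t=G_t^{\,k}\tr(V_t^2W).
\]
Smooth mixtures of estimators, and their analysis by SURE, go back to George (1986) and Leung and Barron (2006). The latter use exponential weights and bound the excess risk additively. Such a bound does not by itself give minimaxity, because the gain tends to zero as the singular values of $\xi$ grow. Power weights make the error proportional to the gain.

Let $\Gamma^*_c(\Theta)$ be the supremum of $\Gamma(\Th_{a,0})$ over all $a\in\mathbb R$ and all ridge functions $t'+c'\tr W$ with $t'\ge0$ and $c'\ge c$. Thus $\Gamma_0^*$ is the best gain in the entire single shrinkage family when $\Theta$ is known.

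\begin{thm}\label{thm:ad}
Let $c\in\{0,1/m\}$, $d\ge20$ and $1\le k\le d/20$. Then $\Th^{AD}$ is minimax, and for every $\Theta$,
\[
\Gamma(\Th^{AD})\ge\beta\,\Gamma_c^*(\Theta),\qquad
\beta=\Big(1-\frac4d-\frac{225k^2}{d^2}\Big)\{6N(k+1)\}^{-1/(k+1)}>0.
\]
For $k=\min\{d/20,(d^2\log m)^{1/3}\}$, we have $1-\beta\le C(d^{-1}\log m)^{2/3}$ with an absolute constant $C$.
\end{thm}

Suppose that $n/p$ tends to a positive finite limit other than one, as in the asymptotic theory of Yuasa and Kubokawa (2020). With $c=0$, the estimator then attains a fraction $1-O\{(m^{-1}\log m)^{2/3}\}$ of $\Gamma_0^*$, uniformly in $\Theta$. With $c=1/m$, it attains such a fraction of $\Gamma^*_{1/m}$ for matrices of every shape, including $n-1=p$.

\section{Concluding Remarks}

The Efron--Morris estimator dominates $X$ when $|n-p-1|\ge2$. We have shown that allowing an arbitrary ridge constant and fitting the weights raises this threshold by exactly one. With the average nonzero eigenvalue as the ridge function, dominance holds whenever $(n-1)p\ge3$, except when $n-1=p=2$.

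Some questions remain. For $|n-p-1|\le2$, we have not determined the exact set of constants $c$ that give minimaxity, nor the exact set of $t$ when $|n-p-1|=2$. The negative results concern the untruncated estimators. The numerical constants in Theorem \ref{thm:ad} have not been optimized, and its benchmark has $b=0$.

\appendix
\section{Appendix}

The functions $S$, $Q$, $\mu$ and $B$ are smooth in $Y\ne0$. We differentiate individual eigenvalues only where they are distinct and positive, and the resulting formulas extend by continuity.

\subsection{Useful inequalities}

\begin{lem}\label{lem:ineq}
The following inequalities hold.

{\rm(1)} $u_i\ge c/(1+c)$, $\ \kappa\le\kappa_*\le S/q\le\nu\le M$, and $\mu\le\nu$.

{\rm(2)} $(A+1+Nc)/(1+qc)\le\rho\le m$.

{\rm(3)} $B(x)\le\rho(\mu-x)$ for $0\le x\le\kappa_*$, with equality if $q=2$ and $x=\kappa_*$.
\end{lem}

{\it Proof}.\ \ (1) The first bound follows from $c\ell_i\le\al$. We have $\kappa_*=\sum\ell_iu_i/\sum\ell_i$, which is at most $S/q$ because $u_i$ decreases in $\ell_i$. The bounds $S/q\le\nu\le M$ are immediate. The inequality $\mu\le\nu$ is equivalent to $(\sum u_i^2)^2\le\sum u_i\sum u_i^3$, which is Cauchy--Schwarz.

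(2) By (1), $S-\nu\le S(1-1/q)\le q-1$, so $\rho\le m$. The lower bound is an equality for $q=1$. For $q\ge2$, let $\bar e_j$ be the $j$th elementary symmetric polynomial of the $u_i$ divided by $\binom qj$. Newton's inequalities state that $\bar e_j/\bar e_{j-1}$ is nonincreasing in $j$. Since $\sum u_i^{-1}=q+1/c_*$,
\[
S-\nu=(q-1)\frac{\bar e_2}{\bar e_1}\ge(q-1)\frac{\bar e_q}{\bar e_{q-1}}=\frac{q(q-1)}{q+1/c_*}\ge\frac{q(q-1)c}{1+qc}.
\]
Adding $A+1$ gives the claim.

(3) By \eqref{f}, we must show that $E^*[(u-x)(2u-S-\nu)]\le0$. This expression is affine in $x$, so it suffices to check the endpoints. The case $x=0$ follows from $2u_i\le2\sqrt{S\nu}\le S+\nu$.

For $x=\kappa_*$, put $\psi(u)=u^2(2u-S-\nu)$. The probabilities defining $E^*$ are proportional to $\ell_iu_i^2$. The expression is therefore a positive multiple of
\[
\Big(\sum_j\ell_j\Big)\sum_i\ell_i(u_i-\kappa_*)\psi(u_i)=\sum_{i<j}\ell_i\ell_j(u_i-u_j)\{\psi(u_i)-\psi(u_j)\}.
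\]
For a pair $i<j$, let $S'=u_i+u_j$ and $\nu'=(u_i^2+u_j^2)/S'$. Then
\[
\psi(u_i)-\psi(u_j)=(u_i-u_j)\,S'\,(S'+\nu'-S-\nu).
\]
As $S\nu\ge S'\nu'$ and $S\ge S'\ge\nu'$, we have $S+\nu-S'-\nu'\ge(S-S')(S-\nu')/S\ge0$. Every term of the sum is thus nonpositive. For $q=2$, the only term vanishes.\hfill$\Box$

\begin{lem}\label{lem:grad}
Let $\gamma=2M/\sqrt{\al Q}$, and let $\nabla$ denote the gradient in $Y$. For every smooth symmetric function $F$ of $u_1,\dots,u_q$,
\[
\|\nabla F\|\le\gamma Q\max_i|\partial F/\partial u_i|.
\]
Also, $\|\nabla\log Q\|\le\gamma$ and $\|\nabla\log\al\|\le\gamma$.
\end{lem}

{\it Proof}.\ \ Let $\nabla^0F$ be the gradient with $\al$ held fixed. Then
\[
\|\nabla^0F\|^2=\frac4{\al}\sum_iu_i^3(1-u_i)\Big(\frac{\partial F}{\partial u_i}\Big)^2\le\gamma^2Q^2\max_i\Big(\frac{\partial F}{\partial u_i}\Big)^2.
\]
Since $F$ depends on $(Y,\al)$ only through $Y/\sqrt{\al}$, we have $\nabla F=\nabla^0F-(c/\al)\langle Y,\nabla^0F\rangle Y$. Its norm is at most $\|\nabla^0F\|$, because $0\le c\|Y\|^2/\al\le1$. The bound for $Q$ follows from $|1-2u_i|\le1$. Finally, $\|\nabla\log\al\|^2=4c^2\|Y\|^2/\al^2\le4c/\al$, and $cQ\le cMT=M\kappa\le M^2$.\hfill$\Box$

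\subsection{Proof of Theorem \ref{thm:ure}}

We first justify Stein's identity. Let $C$ denote constants depending only on $m$, $q$ and $c$. We have $|\ah|\le CS/Q$ and $\gamma\le2\sqrt K$. Lemma \ref{lem:grad} gives $\|\nabla\ah\|\le C\gamma S/Q$, and \eqref{dh} shows that the derivative of $h$ has operator norm at most $5M/\al$. Thus $\phi_S=\ah h$ and its derivative $\phi_S'$ satisfy
\begin{equation}\label{reg}
\|\phi_S\|^2+\|\phi_S'\|\le CK,\qquad
K=\frac{(\sum u_i)^2}{\sum\ell_iu_i^2}\le\min\Big\{\tr W^{-1},\ \frac{q^2(1+\|Y\|^2/\al)^2}{\|Y\|^2}\Big\}.
\end{equation}
For $\phi_D=\phi_S+(N-2-\langle\phi_S,Y\rangle)Y/\|Y\|^2$, the corresponding bound is $C(K+\|Y\|^{-2})$. These bounds are integrable when $N\ge3$, and both maps are smooth on $Y\ne0$.

The derivatives of $\ell_i$ and $\al$ in the direction $h$ are $2(1-u_i)$ and $2\kappa$. In the direction $Y$ they are $2\ell_i$ and $2(\al-t)$. Hence
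\[
\langle h,\nabla u_i\rangle=-\frac2{\al}u_i(1-u_i)(u_i-\kappa),\qquad
\langle Y,\nabla u_i\rangle=-\frac{2t}{\al}u_i(1-u_i).
\]
Differentiating $\ah=S(A+S)/Q-1-2c$ gives $\partial\ah/\partial u_i=f(u_i)/\{Q(1-\nu)\}$. Since $K=S/\{\al(1-\nu)\}$,
\[
\De_S=-G-2\langle h,\nabla\ah\rangle=-G+\frac{4E^*[(u-\kappa)f(u)]}{\al(1-\nu)}=K\{-y^2+4B(\kappa)\}.
\]

Next, $\dv(Y/\|Y\|^2)=(N-2)/\|Y\|^2$ and $\bh=N-2-T\ah$. These give
\[
\De_D=\De_S-\frac{\bh^2+2\langle Y,\nabla\bh\rangle}{\tr W},\qquad
\langle Y,\nabla\bh\rangle=-\frac{2t}{\al}\Big\{D-\frac{T\,E^*[f(u)]}{1-\nu}\Big\}.
\]
The stated formula follows from $t/\tr W=c_*-c$ and $B(\kappa_*)=B(\kappa)-(c_*-c)T\,E^*[f(u)]/S$.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:min}}

Put $\tau=(1+c)(1-\nu)>0$ and $\lambda=1-c(m-\rho)$. Then
\[
y=\rho-2\tau,\qquad \nu-\kappa=\lambda-\tau.
\]
The quantity $\rho-d\lambda$ is affine in $\rho$. At the two ends of the interval in Lemma \ref{lem:ineq}(2), it equals $\{A+1+Nc-d(1+c)\}/(1+qc)$ and $m-d$. Both are nonnegative, so $\rho\ge d\lambda$. Using $d\ge4$, we obtain
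\[
y^2=\rho(\rho-4\tau)+4\tau^2>\rho(d\lambda-d\tau)=d\rho(\nu-\kappa).
\]
Proposition \ref{prp:bound} now yields
\begin{equation}\label{key}
\max(\De_S,\De_D)<-(1-4/d)\,G.
\end{equation}
Taking expectations and using \eqref{oracle} proves the theorem. We record for later use that $\tau\le\lambda\le\rho/d$, because $\nu\ge\kappa$. Hence
\begin{equation}\label{ylow}
y\ge(1-2/d)\rho>0.
\end{equation}
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:sharp}}

We begin with two ways of detecting a failure of minimaxity.

\begin{lem}\label{lem:point}
Let $t=0$ and $N\ge3$. Then $\Th^S$ is minimax if and only if $\De_S\le0$ for all $Y\ne0$. The same holds for $\Th^D$ and $\De_D$.
\end{lem}

{\it Proof}.\ \ Sufficiency is clear. For $t=0$, the function $\De$ is continuous on $Y\ne0$ and homogeneous of degree $-2$. It is therefore integrable near the origin and bounded away from it. At $\xi=s\xi_0$ with $\xi_0\ne0$, it follows that $-s^2\Gamma=E[\De(\xi_0+Z/s)]\to\De(\xi_0)$ as $s\to\infty$.\hfill$\Box$

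\begin{lem}\label{lem:red}
Let $q\ge2$ and $t_0>0$. Let the only nonzero entries of $\xi$ be $\xi_{ii}=s$, $i<q$. Use either $\al=t_0$, or $\al=c\tr W$ with $c=t_0/\{(q-1)s^2\}$. For both $\Th^S$ and $\Th^D$,
\[
\liminf_{s\to\infty}(-\Gamma)\ge
\begin{cases}
\infty,&A\le1,\\
3-4E[\chi_3^2/(\chi_3^2+t_0)^2],&A=2.
\end{cases}
\]
\end{lem}

{\it Proof}.\ \ Fix $Z$, and let $z$ consist of the last $A+1$ entries of its last row. We may assume $z\ne0$. As $s\to\infty$, we have $\al\to t_0$. By Weyl's inequality, $q-1$ singular values of $Y$ diverge and the smallest one, $\sigma_q$, stays bounded.

Let $v_1,v_2$ be unit vectors with $Y^\top v_1=\sigma_qv_2$ and $Yv_2=\sigma_qv_1$. These equations show that the first $q-1$ coordinates of both vectors are $O(1/s)$. Hence $\sigma_qv_1v_2^\top$ converges to the matrix that has $z$ in its original positions and zeros elsewhere. Consequently $u_i\to0$ for $i<q$, and $u_q\to u=t_0/(\|z\|^2+t_0)$. The matrix $\phi_S$ tends to
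\[
\phi_0(z)=(A-1+2u)\,z/\|z\|^2
\]
in the positions of $z$, and to zero elsewhere. The same is true of $\phi_D$, since $\bh$ converges and $\|Y\|\to\infty$.

Fatou's lemma gives $\liminf(-\Gamma)\ge E\|z-\phi_0(z)\|^2-(A+1)$. Near zero, $\|\phi_0(z)\|\sim(A+1)/\|z\|$, so the right side is infinite for $A\le1$. For $A=2$, the map $\phi_0$ is $\phi_S$ for a $1\times3$ matrix. With $\ell=\|z\|^2$, Theorem \ref{thm:ure} gives
\[
\De=\{-(1+2u)^2+12u\}/\ell=3/\ell-4\ell/(\ell+t_0)^2.
\]
Since $E[1/\chi_3^2]=1$, the lemma follows.\hfill$\Box$

\medskip
Lemma \ref{lem:red} proves (i), the negative statement in (ii), and, on taking any $t_0>t_*$, the first statement in (iii). Two statements remain.

\medskip
{\it Minimaxity for $A=2$ and small $t$.}\ \ Here $c=0$ and $\rho\ge3$. The bound of Proposition \ref{prp:bound} equals $K\{-(\rho-2)^2+8\nu-4\nu^2\}$, which is at most $K(8M-1)$. Moreover, $(1-M)/\ell_q=M/t\le K\le q/\ell_q$ and $M\le(t/\ell_q)^{1/4}$. Thus
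\[
\max(\De_S,\De_D)\le(8q+1)\,t^{1/4}\ell_q^{-5/4}-\ell_q^{-1}.
\]
It suffices to show that $E[\ell_q^{-5/4}]/E[\ell_q^{-1}]$ is bounded uniformly in $\xi$.

Let $\omega_j=(W^{-1})_{jj}$, so that $\max_j\omega_j\le\ell_q^{-1}\le q\max_j\omega_j$. The variable $1/\omega_j$ is the squared distance from the $j$th row of $Y$ to the span of the other rows. Given those rows, it is noncentral chi-square with $A+1=3$ degrees of freedom. Its law is therefore a mixture of $\chi_r^2$ laws with $r\ge3$. For these,
\[
\frac{E[(\chi_r^2)^{-5/4}]}{E[(\chi_r^2)^{-1}]}=E[(\chi^2_{r-2})^{-1/4}]\le E[(\chi_1^2)^{-1/4}]=:C_1<\infty.
\]
Hence $E[\ell_q^{-5/4}]\le q^{5/4}\sum_jE[\omega_j^{5/4}]\le C_1q^{9/4}E[\ell_q^{-1}]<\infty$, as required.

\medskip
{\it The explicit bound in {\rm(iii)}.}\ \ Take $\ell_q=1$ and $\ell_i=(1/c-1)/(q-1)$ for $i<q$. Then $\al=1$, $u_q=1/2$, and the other $u_i$ equal $\epsilon=(q-1)c/\{1+(q-2)c\}$. The numbers $c$, $\epsilon$ and $R=(q-1)\epsilon$ are all at most $1/20$.

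Since $\kappa=c/2+(1-c)\epsilon\ge\epsilon$, we have $(u_i-\kappa)(2u_i-1)\ge0$ for every $i$. Using the first form of $f$ in \eqref{f} and $\sum\ell_i(u_i-\kappa)=0$, we get
\begin{align*}
4S^2B(\kappa)&\ge4(A+2S)\sum_i\ell_iu_i^2(u_i-\kappa)\\
&=4(A+2S)(\tfrac14-\epsilon^2)(1-c)(\tfrac12-\epsilon)\ \ge\ 0.42(A+1).
\end{align*}
On the other hand, $D=AS+R^2+R\epsilon-2cQ$ with $S\le0.55$ and $Q\le0.3$. So $-0.03\le D\le0.55A+0.005$, and $S^2y^2=D^2<0.42(A+1)$ for $A=0,1,2$. Thus $\De_S>0$ at this point, and Lemma \ref{lem:point} applies.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:avg}}

Here $t=0$ and $c=1/q\ge1/m$, so Theorem \ref{thm:min} covers $m\ge4$. If $q=1$, both estimators have $\phi=(m-2)Y/\|Y\|^2$. This is the James--Stein estimator for $m=3$, it equals $X$ for $m=2$, and it has infinite risk for $m=1$. In the remaining cases we use $\sum u_i^{-1}=2q$ and put $\eta=\nu-1/2$. Note that $0\le\eta<1/2$, since $\nu\ge S/q\ge q/\sum u_i^{-1}$.

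\medskip
{\it The case $q=2$.}\ \ We have $u_1u_2=S/4$. Hence $S=1+\eta$, $\rho=A+3/2$, $y=A+3\eta$, $\kappa=(1-\eta)/2$ and $\sum u_i^3=S^3-3S^2/4$. Computing $\mu$ and using the equality in Lemma \ref{lem:ineq}(3), we find
\[
B(\kappa)=\Big(A+\frac32\Big)\frac{\eta(1-3\eta)}{1-2\eta}.
\]
If $m=3$, then $4B(\kappa)\le10\eta<(1+3\eta)^2=y^2$. By \eqref{DS}, $\De_D\le\De_S<0$.

If $m=2$, then $\eta$ ranges over $[0,1/3]$, and we take $\eta=1/4$. Then $K=5/\al$, $y=3/4$, $4B(\kappa)=3/4$, $\ah=3$ and $\bh=-1/4$. This gives $\De_S=15/(16\al)$ and $\De_D=29/(32\al)$. By Lemma \ref{lem:point}, neither estimator is minimax.

\medskip
{\it The case $q=m=3$.}\ \ Write $r=S-\nu=1+\zeta$, where $\zeta\ge0$ by Lemma \ref{lem:ineq}(2). Then
\[
S=\frac32+\eta+\zeta,\qquad y=\frac{2+8\eta+3\zeta}3,\qquad \kappa=1-\frac S3\le\frac12,\qquad g:=\nu-\kappa=\frac{4\eta+\zeta}3.
\]
The $u_i$ are the roots of $u^3-Su^2+(rS/2)u-rS/12$. Newton's identities give
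\[
\frac1S\sum u_i^3=S^2-\frac32rS+\frac r4,\qquad \frac1S\sum u_i^4=\sum u_i^3-\frac{rS\nu}2+\frac{rS}{12}.
\]
The central moments $v_j=S^{-1}\sum_iu_i(u_i-\nu)^j$ are therefore $v_1=0$ and
\[
v_2=\frac{r(\eta-\zeta)}2,\qquad v_3=r\Big\{\frac{\eta-2\zeta}{12}-\frac{(\eta-\zeta)^2}2\Big\}.
\]
In particular $\zeta\le\eta$.

Since $A=0$, we have $f(u)/S=1+2(u-\nu)$. The probabilities defining $E^*$ can be written as $(u_i/S)\{1-(u_i-\nu)/(1-\nu)\}$. Hence
\[
B(\kappa)=g+2v_2-\frac J{1-\nu},\qquad J=(1+2g)v_2+2v_3.
\]
From $v_3\ge-\nu v_2$ we get $J\ge(1-2\kappa)v_2\ge0$. As $1-\nu\le1/2$,
\begin{align*}
B(\kappa)\le g+2v_2-2J&=g-\frac23r(\eta-\zeta)(\eta+4\zeta)+\frac{r(2\zeta-\eta)}3\\
&\le\eta+\zeta+\frac{\zeta(2\zeta-\eta)}3.
\end{align*}
Put $\delta=\eta+\zeta$. Since $0\le\zeta\le\eta$, we have $B(\kappa)\le\delta+\delta^2/12$ and $3y\ge2+11\delta/2$. Therefore
\[
9\{y^2-4B(\kappa)\}\ge4-14\delta+\frac{109}4\delta^2>0,
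\]
and again $\De_D\le\De_S<0$.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:ad}}

{\it The gradient of the weights.}\ \ By \eqref{ylow} and $d\ge20$, we have $D\ge0.9S\rho$. Lemma \ref{lem:ineq}(1) gives $S/M\ge(1+qc)/(1+c)$, and then part (2) gives $S\rho/M\ge d$. Thus
\[
\gamma=2M\sqrt G/D\le20\sqrt G/(9d).
\]
Since $Q\le S$ and $A+S\le\rho$,
\[
Q\,|\partial D/\partial u_i|\le Q(A+2S)+(1+2c)Q\le3S(A+S)-D\le7D/3.
\]
Applying Lemma \ref{lem:grad} to $w_t=D^{2k}Q^{1-k}\al^{-k-1}$ yields
\begin{equation}\label{gradw}
\|\nabla\log w_t\|\le\Big\{\frac{14k}3+(k-1)+(k+1)\Big\}\gamma\le\frac{15k}d\sqrt{G_t}.
\end{equation}

\medskip
{\it The unbiased risk estimator.}\ \ Let $E_w$ denote the average over $t$ with density proportional to $w_t$. The estimator corresponds to $\phi=E_w[\phi_t]$, where $\phi_t=\ah_tV_tY$. We work on the set of matrices of full rank if $c=0$, and on $Y\ne0$ if $c=1/m$. In either case the complement is an algebraic set of codimension at least two, so almost every line parallel to a coordinate axis avoids it.

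By \eqref{reg}, $\sup_tK_t$ is at most $\tr W^{-1}$ in the first case and at most $C\|Y\|^{-2}$ in the second. Both bounds are integrable. For the first, each $1/(W^{-1})_{jj}$ is conditionally noncentral chi-square with $A+1\ge20$ degrees of freedom. Also, $w_t=O\{(1+t)^{-2}\}$ locally uniformly in $Y$. Together with \eqref{reg} and \eqref{gradw}, this allows differentiation under the integrals and gives $\|\phi\|^2+\|\phi'\|\le C\sup_tK_t$. Hence \eqref{stein} applies.

As in Leung and Barron (2006), direct differentiation gives
\[
\De_{AD}=E_w\big[\De_{S,t}-\|\phi_t-\phi\|^2-2\langle\phi_t-\phi,\nabla\log w_t\rangle\big]\le E_w\big[\De_{S,t}+\|\nabla\log w_t\|^2\big].
\]
By \eqref{key} and \eqref{gradw},
\begin{equation}\label{mix}
\De_{AD}\le-\Big(1-\frac4d-\frac{225k^2}{d^2}\Big)E_w[G_t].
\end{equation}
The factor in parentheses is at least $1-1/5-9/16>0$, which proves minimaxity.

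\medskip
{\it Comparison with the best $t$.}\ \ Fix $Y$ of full rank. As $t$ runs over $(0,\infty)$, $S$ increases over an interval $(S_0,q)$, and $w_t\,\dd t=G^k\,\dd S$. Along this path $\dd Q/\dd S=1-2\mu$ and $\dd\log\al/\dd S=1/Q$. It follows that
\[
\frac{\dd\log G}{\dd S}=\frac2y\Big\{1+(1+2c)\frac{2\mu-\nu}S\Big\}-\frac{2(\nu-\mu)}Q.
\]
Here $0\le\mu\le\nu\le S$ and $c\le1/20$. Lemma \ref{lem:ineq}(2) gives $\rho\ge d/2$ for both values of $c$, so $y\ge9$. Therefore
\begin{equation}\label{slope}
-1-2\nu/Q\le\dd\log G/\dd S\le1.
\end{equation}

We claim that the left side is at least $-5m$ when $S\le S_0+1/2$. If $c=0$, then $S_0=0$ and $\nu\le S\le1/2$, so $\nu/Q\le2$. If $c=1/m$, then
\[
q-S_0=\sum_i\frac{\ell_i}{\ell_i+c\tr W}\ge\frac1{1+c}\ge\frac{20}{21}.
\]
Hence $T\ge19/42$ and $Q\ge T/(m+1)\ge3/(7m)$. This proves the claim, and shows that $S_0+1/2<q$ in both cases.

Take any $S_1\in(S_0,q)$ and let $0<x<1/4$. If $S_1\ge S_0+1/4$, the upper bound in \eqref{slope} gives $G(S_1-x)\ge e^{-x}G(S_1)$. Otherwise the claim gives $G(S_1+x)\ge e^{-5mx}G(S_1)$. In either case,
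\[
\frac1{q-S_0}\int_{S_0}^qG^{k+1}\,\dd S\ge\frac{G(S_1)^{k+1}}q\int_0^{1/4}e^{-5m(k+1)x}\,\dd x\ge\frac{G(S_1)^{k+1}}{6N(k+1)}.
\]
By H\"older's inequality,
\begin{equation}\label{soft}
E_w[G_t]=\frac{\int G^{k+1}\dd S}{\int G^k\dd S}\ge\Big(\frac1{q-S_0}\int G^{k+1}\dd S\Big)^{1/(k+1)}\ge\{6N(k+1)\}^{-1/(k+1)}\sup_tG_t.
\end{equation}

Finally, consider a ridge function $t'+c'\tr W$ with $c'\ge c$, and mark its quantities with a prime. For each $Y$ it equals $t+c\tr W$ with $t=t'+(c'-c)\tr W\ge0$. At this $t$, the values of $\al$, $S$ and $Q$ agree, and $0<D'\le D_t$ by \eqref{ylow}. So $G'\le\sup_{t>0}G_t$, where continuity is used if $t=0$. By \eqref{oracle}, $\Gamma_c^*\le E[\sup_tG_t]$. Combining this with \eqref{mix} and \eqref{soft} gives $\Gamma(\Th^{AD})\ge\beta\Gamma_c^*$.

For the rate, $N(k+1)\le m^3$ implies
\[
1-\beta\le\frac4d+\frac{225k^2}{d^2}+\frac{\log(6m^3)}k.
\]
This has the stated order when $k=(d^2\log m)^{1/3}$. If instead $k=d/20$ attains the minimum, then $d^{-1}\log m\ge20^{-3}$ and the bound is trivial.\hfill$\Box$

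\begin{thebibliography}{99}
\bibitem{EM72} Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. {\it Biometrika}, {\bf 59}, 335--347.
\bibitem{EM76} Efron, B. and Morris, C. (1976). Multivariate empirical Bayes and estimation of covariance matrices. {\it Ann. Statist.}, {\bf 4}, 22--32.
\bibitem{G86} George, E. I. (1986). Minimax multiple shrinkage estimation. {\it Ann. Statist.}, {\bf 14}, 188--205.
\bibitem{LB06} Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. {\it IEEE Trans. Inform. Theory}, {\bf 52}, 3396--3410.
\bibitem{LMK} Li, X., Matsuda, T. and Komaki, F. (2024). Matrix norm shrinkage estimators and priors. arXiv:2406.06137.
\bibitem{S81} Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.}, {\bf 9}, 1135--1151.
\bibitem{TR19} Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? {\it J. Amer. Statist. Assoc.}, {\bf 114}, 697--712.
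\bibitem{T08} Tsukuma, H. (2008). Admissibility and minimaxity of Bayes estimators for a normal mean matrix. {\it J. Multivariate Anal.}, {\bf 99}, 2251--2264.
\bibitem{YK20} Yuasa, R. and Kubokawa, T. (2020). Ridge-type linear shrinkage estimation of the mean matrix of a high-dimensional normal distribution. {\it J. Multivariate Anal.}, {\bf 178}, 104608. Statements are quoted from the preprint, arXiv:1910.11984.
\bibitem{YK23} Yuasa, R. and Kubokawa, T. (2023). Weighted shrinkage estimators of normal mean matrices and dominance properties. {\it J. Multivariate Anal.}, {\bf 194}, 105138.
\end{thebibliography}

\end{document}
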